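\documentclass[12pt]{amsart}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{enumitem}
\usepackage{fullpage}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dT}{\mathbb{T}}
\newcommand{\dZ}{\mathbb{Z}}
\newcommand{\de}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\veps}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\wh}{\widehat}
\newcommand{\nm}{\vert\hspace{-0.15ex}\vert\hspace{-0.15ex}\vert}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\artanh}{artanh}
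\DeclareMathOperator{\dist}{dist}
\def\leq{\leqslant}
\def\geq{\geqslant}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title[Least squares in nearly unstable processes of high order]{A phase transition for least squares in nearly unstable processes of high order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study least squares in a stationary autoregression of order $p$ observed over $n>2p$ steps. The order may grow with $n$, and the eigenvalues of the companion matrix, of spectral radius $\rho<1$, may cluster in any way. The noise is i.i.d.\ and sub-Gaussian, with finite Fisher information. We prove that an equilibrium problem on the unit circle determines the prediction error, and the fitted spectral density outside a small set of frequencies, up to factors polynomial in $n/(1-\rho)$. It also determines the Gaussian likelihood ratio statistic up to $O(p^{5/3}\ell)$, where $\ell=\ln(n/(1-\rho))$. The equilibrium problem changes phase exactly when the sum of the Poisson kernels of the eigenvalues exceeds $n$ at some frequency. For a single eigenvalue $\rho$ of multiplicity $p$, with $\ell^3\ll p\ll n$, the statistic equals $\frac12(p-n(1-\rho)/2)_+^2+o_{\dP}(p^2)$, and the prediction error becomes exponentially large in $p$ as soon as the limit of $n(1-\rho)/p$ is less than $2$.
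\end{abstract}

\maketitle

\section{Introduction and Assumptions}
\label{SecIntro}

The accuracy of least squares in an autoregression depends on how close the characteristic roots are to the unit circle, and on how many of them sit at the same place. In a fixed stable model the estimator is asymptotically normal, as was shown by Mann and Wald \cite{MW}. Chan and Wei \cite{CW} described its limit when roots of any multiplicity lie on the circle, and Wei \cite{Wei} found that the squares of these multiplicities enter the accumulated prediction error. Between the two situations lie the nearly unstable models, whose roots approach the circle as the sample grows. We refer to Phillips and Magdalinos \cite{PM} for the first order, and to Buchmann and Chan \cite{BC} and Badreau and Pro\"ia \cite{BP} for an arbitrary fixed order.

\smallskip

Tail probabilities have been studied along the same path, from the stable processes of Bercu, Gamboa and Rouault \cite{BGR} and Worms \cite{Wo} to the nearly unstable first-order process of Miao, Wang and Yang \cite{MWY}. Our starting point is the paper of Pro\"ia \cite{Pr}, which proves moderate deviation principles at any fixed order, with a normalization that involves only the spectral radius. It requires distinct limiting eigenvalues, and it singles out multiple eigenvalues near the circle as the main case left aside. This raises a broader question. How far does the spectral radius alone control least squares, whatever the order and the multiplicities, and what happens when it ceases to do so? The classical results with a growing order, such as those of Berk \cite{Be} and Ing and Wei \cite{IW}, concern a fixed spectral density bounded away from zero and infinity. The finite-sample theory of Simchowitz \textit{et al.}\ \cite{SMTJR}, Sarkar and Rakhlin \cite{SR} and Zhou and Tu \cite{ZT} is mainly devoted to vector models of the first order. For the stationary scalar model, Gonz\'alez and Rojas \cite{GR} give a deviation inequality at any order and leave sharp lower bounds as an open problem. Their inequality involves the maximum of the spectral density, which is of order $(1-\rho)^{-2p}$ for an eigenvalue $\rho$ of multiplicity $p$.

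\smallskip

In this paper, we answer the question at high order by means of upper and lower deviation inequalities with the same leading term, for each configuration of the eigenvalues. There are two phases. In the first, the likelihood ratio statistic has its classical size $p$, at most up to a logarithm. In the second, it may be as large as $p^2/2$, the fitted spectral density is too small by an exponential factor on a set of frequencies, and the prediction error is exponentially large. The lower bounds are informative when $p$ is large compared with a power of $\ln(n/(1-\rho))$. The proofs use no mixing and no diagonalization. Their main probabilistic ingredient is a polynomial bound on the inverse of a weighted random Hankel matrix, obtained from the logarithmic derivatives of its principal minors. For related unweighted problems, see Pan, Svadlenka and Zhao \cite{PSZ} and Onatski and Kargin \cite{OK}. The deterministic ingredient is weighted potential theory \cite{ST}, which Beckermann and Kuijlaars \cite{BK} have used in a similar spirit for the conjugate gradient method.

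\smallskip

Let $p\geq1$ and $n\geq 2p+1$. We observe $X_{1-p},\hdots,X_n$, where
\begin{equation*}
X_k=\sum_{i=1}^p\theta_i\,X_{k-i}+\veps_k,\qquad k\in\dZ .
\end{equation*}
Both $p$ and $\theta\in\dR^p$ may depend on $n$. Since our main bounds are not asymptotic, the notation does not record this. With $\lambda_1,\hdots,\lambda_p$ the eigenvalues of the companion matrix, put
\begin{equation*}
\vp(z)=1-\sum_{i=1}^p\theta_i\,z^i=\prod_{j=1}^p(1-\lambda_jz),\qquad \rho=\max_j|\lambda_j|,\qquad \ell=\ln\frac{n}{1-\rho}.
\end{equation*}
Let $\Phi_k=(X_k,\hdots,X_{k-p+1})^T$, let $\Gamma$ be its covariance matrix, and let $S=\sum_{k=1}^n\Phi_{k-1}\Phi_{k-1}^T$. The least squares estimators are
\begin{equation*}
\wh\theta=S^{-1}\sum_{k=1}^n\Phi_{k-1}X_k\qquad\text{and}\qquad \wh\sigma^2=\frac1n\sum_{k=1}^n\big(X_k-\wh\theta^{\,T}\Phi_{k-1}\big)^2 .
\end{equation*}
We will see that $S$ is invertible and $\wh\sigma^2>0$ almost surely. We write $\wh\vp$ for the polynomial associated with $\wh\theta$. If $\sigma^2$ is the variance of the noise, the true and the fitted spectral densities are $f=\sigma^2/(2\pi|\vp|^2)$ and $\wh f=\wh\sigma^2/(2\pi|\wh\vp|^2)$. The error is measured by
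\begin{equation*}
\cL=n\ln\frac{\sum_{k=1}^n\veps_k^2}{n\,\wh\sigma^2}\qquad\text{and}\qquad \cD=1+\frac{(\wh\theta-\theta)^T\,\Gamma\,(\wh\theta-\theta)}{\sigma^2}.
\end{equation*}
The first quantity is the conditional Gaussian likelihood ratio statistic at the true parameter. It carries the self-normalized error, since $(\wh\theta-\theta)^TS(\wh\theta-\theta)/\wh\sigma^2=n(\de^{\cL/n}-1)$. The second is the mean squared error of the fitted predictor on an independent copy of the process, divided by $\sigma^2$. In a fixed stable model, $\cL$ and $n(\cD-1)$ are both asymptotically $\chi^2_p$.

\smallskip

The hypotheses are listed and discussed below. Section \ref{SecMain} contains the results, some examples and the remaining questions. All proofs are in Section \ref{SecPro}.

\begin{rem}
Throughout, $\dT$ is the unit circle, $m$ is its uniform probability measure, and $\Vert\cdot\Vert_2$, $\Vert\cdot\Vert_\infty$ are the norms of $L^2(m)$, $L^\infty(m)$. The space of complex polynomials of degree at most $d$ is $\cP_d$, and $L$ is the lag operator. The Euclidean norm of a vector is $|\cdot|$.
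\end{rem}

\subsection{Hypotheses}

\begin{enumerate}[label=(H$_\arabic*$)]
\item \label{H1} \textit{Gaussian integrability}. The $\veps_k$ are i.i.d.\ and centered, with variance $\sigma^2>0$, and $\dE[\de^{\alpha\veps_1^2}]<+\infty$ for some $\alpha>0$.
\item \label{H2} \textit{Smoothness}. The law of $\veps_1$ has an absolutely continuous density with finite Fisher information $J$.
\item \label{H3} \textit{Stationarity}. We have $\rho<1$, and $(X_k)$ is the stationary solution $X_k=\vp(L)^{-1}\veps_k$.
\end{enumerate}

\subsection{Comments on the hypotheses}

The integrability condition and the stationary start are those of \cite{Pr}. We add \ref{H2}, which covers Gaussian noise and implies that the density is bounded by $\sqrt J$. On the other hand, the companion matrices need not converge or be diagonalizable, no condition is put on $\Gamma$, and the estimator is not penalized. Zero eigenvalues are allowed, so that overfitted models are included. In all statements, $C$ is a constant that depends only on the law of $\veps_1/\sigma$, and not on $n$, $p$ or $\theta$.

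\section{Main results}
\label{SecMain}

We first introduce the deterministic objects around which the errors concentrate. For a finite positive measure $\mu$ on $\dT$ and $|z|\leq1$, let
\begin{equation*}
V_\mu(z)=\int\ln|1-\bar yz|\dd\mu(y).
\end{equation*}
Put $N=n-p$ and
\begin{equation}
\label{DefR}
\cR=\cR(N)=\min_{\mu(\dT)=N}\ \max_{z\in\dT}\ \big(\ln|\vp(z)|+V_\mu(z)\big).
\end{equation}
The minimum is attained by the \emph{equilibrium measure} $\nu$, which is the unique maximizer of $\int(V_\mu+2\ln|\vp|)\dd\mu$ among the positive measures of mass $N$ (see Section \ref{SecPot}). The function
\begin{equation}
\label{DefG}
G(z)=\cR-\ln|\vp(z)|-V_\nu(z)
\end{equation}
is continuous and non-negative on the closed unit disc, and $\cR=G(0)=\int G\dd m$. Finally, let
\begin{equation*}
\tau(z)=\sum_{j=1}^p\frac{1-|\lambda_j|^2}{|1-\lambda_jz|^2}\quad(z\in\dT),\qquad \kappa=\frac pn,\qquad \delta=\frac{1-\rho}{1+\rho}.
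\end{equation*}
Informally, the regressors use $\tau\dd m$ degrees of freedom near each frequency, whereas the sample supplies $n\dd m$.

\subsection{Deviation inequalities}

The first result concerns the likelihood ratio statistic, hence also the residual variance.

\begin{thm}
\label{ThmL}
Assume \ref{H1}--\ref{H3} and $n\geq2p+1$. For all $x\geq\ln n$,
\begin{equation}
\label{Up}
\dP\big(\cL>n\cR+C\,p\,x\big)\leq\de^{-x},
\end{equation}
and for all $x\geq\ell$,
\begin{equation}
\label{Low}
\dP\big(\cL<n\cR-C\,p^{5/3}\,x\big)\leq\de^{-x}.
\end{equation}
\end{thm}
\begin{proof}
See Sections \ref{SecUp} and \ref{SecLow}.
\end{proof}

The upper bound is uniform over the whole stability region, however small $1-\rho$ may be. The second result describes the fitted model frequency by frequency.

\begin{thm}
\label{ThmF}
Assume \ref{H1}--\ref{H3} and $n\geq2p+1$. For all $x\geq\ell$, the following statements hold with probability at least $1-\de^{-x}$.
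\begin{enumerate}[label=\textnormal{(\alph*)}]
\item We have $\ln(f/\wh f\,)\leq G+Cx$ on $\dT$, and $\ln(f/\wh f\,)\geq G-Cx$ outside a subset of $\dT$ of measure at most $\de^{-x}$.
\item We have $\big|\ln\cD-(\max G-\cR)\big|\leq Cx$.
\end{enumerate}
\end{thm}
\begin{proof}
See Section \ref{SecF}.
\end{proof}

It remains to know when $G$ vanishes, and how large $\cR$ can be for a given spectral radius.

\begin{prop}
\label{PropR}
Let $\rho<1$ and $n>p$.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item If $\max\tau\leq n$, then $G=0$ and $\cR=0$. Otherwise $0<\cR\leq\kappa\max G$.
\item We have $\cR\leq\cR^*\leq p^2/n$, where $\cR^*=0$ if $\kappa\leq\delta$ and, if $\kappa>\delta$,
\begin{equation}
\label{Rstar}
\cR^*=\frac{n+p}2\,\ln\frac{1+\kappa}{1+\delta}+\frac{n-p}2\,\ln\frac{1-\kappa}{1-\delta}=n\int_\delta^\kappa\frac{\kappa-t}{1-t^2}\dd t .
\end{equation}
\item If $\vp(z)=(1-\rho z)^p$, then $\cR=\cR^*$ and
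\begin{equation*}
G(\de^{\mathrm{i}\omega})=p\artanh\frac y\kappa-n\artanh y,\qquad y=\bigg(1-\frac{1-\kappa^2}{(1-\delta^2)\cos^2(\omega/2)}\bigg)_{\!+}^{\!1/2}.
\end{equation*}
\end{enumerate}
\end{prop}
\begin{proof}
See Section \ref{SecPot}.
\end{proof}

\begin{rem}
The case $\rho=1$ of \eqref{Rstar} is the continuous counterpart of a problem on polynomials with a prescribed zero, solved by Lachance, Saff and Varga \cite{LSV}. The weight in (c) also occurs in last passage percolation \cite{BDMMZ}. We claim no novelty for the solution of this particular equilibrium problem, and include it for completeness.
\end{rem}

Thus the multiple eigenvalue maximizes $\cR$, and the transition has the following explicit form.

\begin{cor}
\label{CorT}
Assume \ref{H1}--\ref{H3} with a fixed noise distribution. Let $n\to+\infty$ with $\ell^3\ll p\ll n$ and $n(1-\rho)/(2p)\to\gamma\in[0,+\infty]$. If $\vp(z)=(1-\rho z)^p$, then, in probability,
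\begin{equation*}
\frac{\cL}{p^2}\longrightarrow\frac{(1-\gamma)_+^2}{2}\qquad\text{and}\qquad \frac{\ln\cD}{p}\longrightarrow\artanh\sqrt{(1-\gamma^2)_+}-\sqrt{(1-\gamma^2)_+},
\end{equation*}
the second limit being $+\infty$ for $\gamma=0$. If moreover $p/\sqrt n\to c<+\infty$, then
\begin{equation*}
\wh\sigma^2\longrightarrow\sigma^2\exp\Big(-\frac{c^2}{2}\,(1-\gamma)_+^2\Big)
\end{equation*}
in probability. For any other sequence of models with the same orders and spectral radii, $\cL/p^2\leq\frac12(1-\gamma)_+^2+o_\dP(1)$.
\end{cor}

\begin{cor}
\label{CorU}
Assume \ref{H1}--\ref{H3} with a fixed noise distribution, and let $n\geq2p+1$. Then $\wh\sigma^2\to\sigma^2$ in probability, uniformly over the stable models of order $p$, if and only if $p=o(\sqrt n)$. Over the models with $\max\tau\leq n$, which include all those with $\rho\leq(n-p)/(n+p)$, the convergence is uniform as soon as $p\ln n=o(n)$.
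\end{cor}
\begin{proof}
See Section \ref{SecCor} for both corollaries.
\end{proof}

\subsection{Some explicit examples}

\subsubsection{A fixed multiple eigenvalue}
Take $\vp(z)=(1-\rho z)^p$ with $\rho$ fixed, and let $p/n\to\kappa_0\in(0,\frac12)$. If $\kappa_0<\delta$, then $\cD$ is at most a power of $n$ with probability tending to one. If $\kappa_0>\delta$, then $\cD$ grows exponentially, whereas
\begin{equation*}
\frac1n\ln\wh\sigma^2\longrightarrow-\int_\delta^{\kappa_0}\frac{\kappa_0-t}{1-t^2}\dd t
\end{equation*}
in probability. With fewer than $n/2$ coefficients, least squares then fits $n$ noisy equations with an exponentially small residual.

\subsubsection{Several clusters}
Take $\vp(z)=(1-\varrho z^d)^k$ with $0<\varrho<1$, so that $p=dk$. Under the map $z\mapsto z^d$, the equilibrium problem becomes that of $(1-\varrho z)^k$ with $n/d$ in place of $n$. For $p=o(n)$, Proposition \ref{PropR} gives
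\begin{equation*}
n\cR=\frac{1+o(1)}{2d}\Big(p-n\,\frac{1-\varrho}{1+\varrho}\Big)_{\!+}^2 .
\end{equation*}
Close to the circle, each of the $d$ clusters contributes $k^2/2$.

\subsubsection{Simple but clustered eigenvalues}
Move each eigenvalue of $(1-\rho z)^p$ by at most $(1-\rho)/n$, keeping the polynomial real. Then $\ln|\vp|$ changes by at most $2p/n$ on $\dT$, so that $n\cR$ changes by at most $2p$. The limits of $\cL/p^2$ and $\wh\sigma^2$ in Corollary \ref{CorT} therefore also occur in models whose eigenvalues are all simple.

\subsection{Discussion on the exact likelihood and conclusion}

Least squares maximizes the Gaussian likelihood conditionally on the first $p$ observations. At a fixed order and in a fixed stable model, these observations are asymptotically irrelevant. Here they matter, as the following comparison shows.

\begin{prop}
\label{PropML}
Assume \ref{H3}, $n\geq 2p+1$ and that the noise is i.i.d.\ centered Gaussian. Let $x\geq\ell$. Let $(\widetilde\theta,\widetilde\sigma^2)$ be an estimator with spectral radius at most $1-\de^{-x}$, whose exact stationary likelihood is at least that of $(\theta,\sigma^2)$. Then, with probability at least $1-\de^{-x}$,
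\begin{equation*}
\Big|\ln\frac{\widetilde\sigma^2}{\sigma^2}\Big|\leq C\Big(\sqrt{\frac{px}n}+\frac{px}n\Big).
\end{equation*}
\end{prop}
\begin{proof}
See Section \ref{SecML}.
\end{proof}

On the class $\rho\leq1-1/n$, for instance, the exact maximum likelihood estimator of $\sigma^2$ is uniformly consistent for $p\ln n=o(n)$. The proof of Corollary \ref{CorU} shows that least squares fails on the same class as soon as $p$ is of order $\sqrt n$. The transition also limits any extension of the Gaussian moderate deviations to a growing order. These would predict that $\dP(\cL>b_n^2)$ decays like $\de^{-b_n^2/2}$ on the logarithmic scale when $b_n^2\gg p$. In the setting of Corollary \ref{CorT} with $\gamma<1$, this probability tends to one for every $b_n=o(p)$.

\smallskip

Several points remain open. Our inequalities do not identify a rate function, and in particular they do not give a moderate deviation principle at a fixed order. We do not expect the exponent $5/3$ to be optimal. The lower bound \eqref{Low} says nothing when $\ell$ is much larger than $p^{1/3}$. When $\max\tau\leq n$, we only bound $\cD$ by a power of $n/(1-\rho)$. Finally, the stationary start is used in an essential way, and we make no claim for other initial values.

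\section{Technical proofs}
\label{SecPro}

By scaling, we assume that $\sigma=1$. The letters $C$ and $c$ denote positive constants that may change from line to line. Like those implied by $O(\cdot)$, they depend only on the law of the noise. We always have $x\geq\ln n>1$, so that constants and fixed powers of $n$ are absorbed in $\de^{Cx}$.

An event is called \emph{likely} if its probability is at least $1-C\de^{-x}$. Each statement below may be applied with a fixed multiple of $x$ in place of $x$. Hence it is enough to show that the conclusions of our theorems are likely. For the same reason, we may take union bounds over polynomially many events, at the price of a larger $C$.

\subsection{Some potential theory tools}
\label{SecPot}

We use three facts from Saff and Totik \cite[Thms. I.1.3, I.3.1 and I.3.3]{ST}, applied on $\dT$ to the continuous external field $-N^{-1}\ln|\vp|$. Here $N=n-p$ may be any positive real number.
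\begin{itemize}
\item The measure $\nu$ exists and is unique. There is a constant $\cR$ such that $\ln|\vp|+V_\nu\geq\cR$ on $\supp\nu$, and $\ln|\vp|+V_\nu\leq\cR$ on $\dT$ outside a set of capacity zero.
\item For every positive measure $\mu$ of mass $N$ on $\dT$, the supremum of $\ln|\vp|+V_\mu$ is at least $\cR$.
\item The two inequalities of the first item characterize $\nu$ and $\cR$ among the measures of mass $N$ with finite energy.
\end{itemize}
We define $G$ by \eqref{DefG} with this constant. Lemma \ref{LemEq} shows that $G\geq0$ everywhere, so the constant is indeed the one in \eqref{DefR}.

Let $\mathsf{P}[\mu]$ be the Poisson integral of $\mu$. The Poisson formula and a differentiation give
\begin{equation}
\label{Basic}
V_m=0,\qquad V_{\tau m}=\ln|\vp|,\qquad 2r\,\partial_rV_\mu(rz)=\mu(\dT)-\mathsf{P}[\mu](rz).
\end{equation}
In particular, if $0\leq\mu\leq Mm$, then $V_\mu$ is continuous on the closed disc and
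\begin{equation}
\label{Rad}
|V_\mu(z)-V_\mu(rz)|\leq M(1-r)\qquad\text{for } |z|\leq1,\ \tfrac12\leq r\leq1 .
\end{equation}
Moreover, for $|w|\leq r<1$, the total variation over $y\in\dT$ satisfies
\begin{equation}
\label{Var}
\operatorname{Var}_y\,\ln|1-\bar yw|\leq2\ln\frac2{1-r}.
\end{equation}
Note also that $\tau\leq p/\delta$, and that $\tau\leq\de^x$ when $x\geq\ell$.

\begin{lem}
\label{LemEq}
We have $\nu\leq nm$. The function $G$ is continuous and non-negative on the closed disc, it vanishes on $\supp\nu$, and $m\{G>0\}\leq p/n$.
\end{lem}
\begin{proof}
In the open disc, $G$ is the Poisson integral of its boundary values, which are non-negative almost everywhere. Since $|1-rw|^2/r$ decreases with $r$ for $w\in\dT$, monotone convergence gives $G(rz)\to G(z)$ as $r\to1$, for every $z\in\dT$. So $G\geq0$ on the closed disc and $G=0$ on $\supp\nu$. For $z\in\supp\nu$, it follows that $\liminf_{r\to1}\partial_rG(rz)\leq0$. By \eqref{Basic},
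\begin{equation*}
\mathsf{P}[\nu](rz)\leq\mathsf{P}[\nu+\tau m](rz)=n+2r\,\partial_rG(rz).
\end{equation*}
The radial limit of $\mathsf{P}[\nu]$ equals the density of $\nu$ at $m$-almost every point, and it is infinite almost everywhere for the singular part of $\nu$ (see \cite[Chs. 7 and 11]{Ru}). Therefore $\nu\leq nm$. This gives the continuity of $G$, and $m(\supp\nu)\geq N/n=1-p/n$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{PropR}]
The proof is valid for any real $n>p$. If $\max\tau\leq n$, then $\nu=(n-\tau)m$ and $G=0$. Conversely, $\cR=0$ forces $G=0$, hence $\nu+\tau m=nm$ by \eqref{Basic}, and $\max\tau\leq n$. Lemma \ref{LemEq} gives $\cR=\int G\dd m\leq\kappa\max G$. This proves (a).

Let us turn to (c). Here $\max\tau=p/\delta$, so we may assume that $\kappa>\delta$. Put
\begin{equation*}
u=\cos^2\frac\omega2,\qquad u_0=\frac1{1-\delta^2}>1,\qquad b=\frac{1-\kappa^2}{1-\delta^2}<1 .
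\end{equation*}
The function $F(u)=n\sqrt{1-b/u}\,/(u-u_0)$ is meromorphic off $[0,b]$. It has residue $p$ at $u_0$ and is equivalent to $n/u$ at infinity. By Cauchy's formula,
\begin{equation*}
F(u)=\frac p{u-u_0}+\int_0^b\frac{\dd\mu(v)}{u-v},\qquad \dd\mu(v)=\frac n\pi\,\frac{\sqrt{b/v-1}}{u_0-v}\dd v,
\end{equation*}
and $\mu$ has mass $N$. Let $\nu^*$ be the conjugation invariant measure on $\dT$ whose image under $u$ is $\mu$. At $z=\de^{\mathrm{i}\omega}$, the sum $\ln|\vp|+V_{\nu^*}$ equals
\begin{equation*}
E(u)=\frac p2\ln\big(4\rho\,|u_0-u|\big)+\frac12\int\ln\big(4|u-v|\big)\dd\mu(v).
\end{equation*}
Since $E'=\frac12\operatorname{Re}F$, the function $E$ is constant on $[0,b]$ and decreasing on $[b,1]$. Thus $\nu=\nu^*$ and $\cR=E(b)$. For $u>b$ and $y=\sqrt{1-b/u}$, integration gives
\begin{equation*}
E(u)=\cR-\frac p2\ln\Big|\frac{\kappa+y}{\kappa-y}\Big|+\frac n2\ln\frac{1+y}{1-y}.
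\end{equation*}
This holds on both sides of $u_0$, where the two members have the same logarithmic singularity. For $u\leq1$ it is the announced formula for $G$. Letting $u\to+\infty$, we find
\begin{equation*}
\cR=\frac n2\ln b+\frac p2\ln\Big(\rho\,\frac{1+\kappa}{1-\kappa}\Big),
\end{equation*}
which is the first expression in \eqref{Rstar}. The second one follows by differentiating in $\delta$. Its integrand is at most $\kappa$, so that $\cR^*\leq p^2/n$.

For (b), we may assume that $\rho>0$. Let $\nu^*$ be the equilibrium measure of $(1-\rho z)^p$, in either phase. Then $p\ln|1-\rho w|+V_{\nu^*}(w)\leq\cR^*$ for $|w|\leq1$. Take $w=\lambda_jz/\rho$. By the Poisson formula, $V_{\nu^*}(\lambda_jz/\rho)=V_{\nu_j}(z)$ for a positive measure $\nu_j$ of mass $N$. Averaging over $j$ gives a measure for which the maximum in \eqref{DefR} is at most $\cR^*$.
\end{proof}

The next lemma shows that $\cR$ varies slowly with the sample size, and that little of the mass of $G$ is carried by its small values, even after some smoothing.

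\begin{lem}
\label{LemSm}
Let $n\geq2p+1$. For $k\geq0$,
\begin{equation}
\label{Lip}
\cR(N)-\cR(N+k)\leq\frac{8kp^2}{n^2}.
\end{equation}
If $x\geq\ell$, then $\max G\leq Cpx$ and, for all $t>0$ and $0<r<1-p/n$,
\begin{equation}
\label{Smooth}
\int\min\big(G(rz),t\big)\dd m(z)\leq Cp\,\sqrt{\frac{t\,(1-r)\,x}{n}} .
\end{equation}
\end{lem}
\begin{proof}
Taking convex combinations of measures in \eqref{DefR} shows that $\cR(\cdot)$ is convex. Hence the left-hand side of \eqref{Lip} is at most $2k\,\cR(N/2)/N$. Now $N\geq n/2$, and $\cR(N/2)\leq2p^2/n$ by Proposition \ref{PropR}.

Write $G=\cR+V_{nm-\nu}-V_{\tau m}$. Both measures are positive, with mass $p$ and density at most $\de^x$. Let $r_1=1-\de^{-4x}$. By \eqref{Rad} and \eqref{Var}, the function $G(r_1\,\cdot)$ is within $1/n$ of $G$ and has total variation at most $Cpx$ on $\dT$. Put $h=1-r$ and cut $\dT$ into $\lfloor1/h\rfloor\leq n$ equal arcs $I$, whose measure lies in $[h,2h]$. Since $h>p/n$, each arc contains a zero of $G$. It follows that $\sum_I\max_IG\leq Cpx$, which gives the bound on $\max G$. With $g_I=\int_IG\dd m$, the Cauchy--Schwarz inequality yields
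\begin{equation}
\label{SumI}
\sum_I\sqrt{g_I}\leq\Big(\sum_I\max_IG\Big)^{1/2}m\{G>0\}^{1/2}\leq Cp\sqrt{x/n}.
\end{equation}
Let $G_I(z)$ be the Poisson integral at $rz$ of the restriction of $G$ to $I$. Then $\int G_I\dd m=g_I$ and $G_I(z)\leq8hg_I/\dist(z,I)^2$. Splitting the circle at the distance $\sqrt{hg_I/t}$ from $I$, we obtain
\begin{equation*}
\int\min(G_I,t)\dd m\leq\min\big(g_I,\ Cth+C\sqrt{thg_I}\big)\leq C\sqrt{thg_I}.
\end{equation*}
Summing over $I$ and using \eqref{SumI} proves \eqref{Smooth}.
\end{proof}

From now on $n\geq2p+1$ is an integer. We replace the potentials by polynomials, using the usual discretization by quantiles.

\begin{lem}
\label{LemPol}
Let $x\geq\ln n$ and $r_1=1-\de^{-4x}$. There are distinct points $y_1,\hdots,y_N\in\dT$ such that $s(z)=\de^{-\cR}\prod_{i=1}^N(1-r_1\bar y_iz)$ satisfies
\begin{equation}
\label{PolS}
|s\vp|=\de^{-G+O(x)}\qquad\text{on the closed disc.}
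\end{equation}
If $x\geq\ell$, then $|\vp(\zeta)s'(\zeta)|\geq\de^{-Cx}$ at every zero $\zeta$ of $s$. In that case there is also $q_0\in\cP_p$ such that $q_0(0)=\de^{\cR/2}$, $\Vert q_0\Vert_\infty\leq\de^p$ and
\begin{equation}
\label{PolQ}
|q_0/\vp|^2=\de^{G+O(x)},\qquad|sq_0^2/\vp|=\de^{O(x)}\qquad\text{on the closed disc.}
\end{equation}
\end{lem}
\begin{proof}
Let $0\leq\mu\leq\de^xm$ have integer mass $d$. For $1\leq i\leq d$, let $y_i$ be the first point, counterclockwise from $1$, at which the accumulated mass equals $i$. These points belong to $\supp\mu$, cut $\dT$ into arcs of mass one, and are at mutual distance at least $\de^{-x}$. Comparing sum and integral on each arc by \eqref{Var}, and then using \eqref{Rad}, we get
\begin{equation*}
\sum_{i=1}^d\ln|1-r_1\bar y_iz|=V_\mu(r_1z)+O(x)=V_\mu(z)+O(x),\qquad|z|\leq1 .
\end{equation*}
The choice $\mu=\nu$ gives \eqref{PolS}. If $x\geq\ell$, we may also take $\mu=\frac12((\tau+n)m-\nu)$, which is positive and has mass $p$. Multiplying the corresponding product by $\de^{\cR/2}\leq\de^{p/4}$ gives $q_0$.

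It remains to consider a zero $\zeta=y_i/r_1$ of $s$. Since $G(y_i)=0$, we have $|s\vp|(y_i)\geq\de^{-Cx}$. The other zeros of $s\vp$, of which there are fewer than $n$, are at distance at least $\de^{-x}$ from $y_i$, whereas $|\zeta-y_i|\leq2\de^{-4x}$. So the modulus of the polynomial $s\vp/(z-\zeta)$ at $\zeta$ is at least $(1-2\de^{-3x})^n\geq\frac12$ times its modulus at $y_i$. This is the required bound.
\end{proof}

\subsection{Proofs of the main results}

For $q\in\cP_p$, define the empirical seminorms
\begin{equation*}
\nm q\nm_k^2=\sum_{j=1}^k|q(L)X_j|^2 .
\end{equation*}
The polynomial $\wh\vp$ minimizes $\nm q\nm_n$ under the constraint $q(0)=1$. With $\veps=(\veps_1,\hdots,\veps_n)^T$,
\begin{equation}
\label{LD}
\cL=n\ln\frac{|\veps|^2}{\nm\wh\vp\nm_n^2}\qquad\text{and}\qquad\cD=\Vert\wh\vp/\vp\Vert_2^2 .
\end{equation}
Our first aim is to show that the largest value of $|q(z)/\vp(z)|^2$ on the unit ball of $\nm\cdot\nm_n$ is about $\de^{G(z)}$. For later use, in Sections \ref{SecH} and \ref{SecS} we allow the process to be driven by $c_k\veps_k$ instead of $\veps_k$, with deterministic factors $c_k\in[\de^{-x},1]$.

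\subsubsection{The inverse of a random Hankel form}
\label{SecH}

Equip $\cP_{n+p-1}$ with the norm $\Vert v/\vp\Vert_2$. Let $\cE$ be the space of the linear forms on $\cP_{n+p-1}$ that are real on real polynomials. With the dual norm, it is a real Euclidean space of dimension $n+p$. The sample defines a random element of $\cE$,
\begin{equation*}
\Lambda(v)=v(L)X_n=\sum_{j\geq0}(v/\vp)_j\,c_{n-j}\,\veps_{n-j},
\end{equation*}
where $(\cdot)_j$ is the $j$-th Taylor coefficient. Since $\dE\Vert\Lambda\Vert^2\leq n+p$, it is likely that
\begin{equation}
\label{NormL}
\Vert\Lambda\Vert\leq\de^{x}.
\end{equation}
Any $e\in\cE$ can be written $e(v)=\sum_j(v/\vp)_j\,e_j$ with real $e_j$ and $\sum_je_j^2=\Vert e\Vert^2$. Adding $e$ to $\Lambda$ amounts to shifting each $\veps_{n-j}$ by $e_j/c_{n-j}$. By \ref{H2}, a shift by $t$ has squared Hellinger distance at most $Jt^2/4$, and squared Hellinger distances are subadditive over products. Consequently, the laws of $\Lambda$ and $\Lambda+e$ satisfy
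\begin{equation}
\label{TV}
d_{\mathrm{TV}}(\Lambda,\Lambda+e)\leq C\,\de^x\,\Vert e\Vert .
\end{equation}

\begin{lem}
\label{LemLog}
Let $F$ be a non-zero complex polynomial on $\cE$ of degree at most $n$. Then $F(\Lambda)\neq0$ almost surely, and it is likely that $|\nabla F(\Lambda)|\leq\de^{Cx}|F(\Lambda)|$.
\end{lem}
\begin{proof}
Let $e$ be a unit vector, and let $B$ be a Borel set that meets each line parallel to $e$ in a set of length at most $b$. Averaging \eqref{TV} over the shifts $te$, for $0\leq t\leq T$, gives $\dP(\Lambda\in B)\leq b/T+C\de^xT$. Hence $\dP(\Lambda\in B)\leq C\sqrt{b\,\de^x}$.

For $B=\{F=0\}$ we can take $b=0$, by choosing $e$ outside the zero set of the leading homogeneous part of $F$. For $B=\{|\partial_eF|>M|F|\}$ we can take $b=2n^2/M$ in any direction. Indeed, the logarithmic derivative of a polynomial of one variable, of degree at most $n$, exceeds $M$ only within the distance $n/M$ of a root. Take $M=\de^{Cx}$ and let $e$ run through an orthonormal basis.
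\end{proof}

\begin{lem}
\label{LemH}
Let $g\neq0$ be a deterministic complex polynomial and let $0\leq d\leq p$, with $\deg g+2d\leq n+p-1$. The bilinear form $\Lambda(g\,q_1q_2)$ is almost surely non-degenerate on $\cP_d$. It is likely that $\cP_d$ has a basis $Q_0,\hdots,Q_d$ such that
\begin{equation*}
\Lambda(g\,Q_iQ_j)=\mathbf{1}_{\{i=j\}}\qquad\text{and}\qquad\Vert g\,Q_j^2/\vp\Vert_2\leq\de^{Cx}.
\end{equation*}
\end{lem}
\begin{proof}
Let $D_0=1$ and $D_j=\det(\Lambda(g\,z^{a+b}))_{0\leq a,b<j}$ for $1\leq j\leq d+1$. These are non-zero polynomials on $\cE$, because on the complexification of $\cE$ the values $\Lambda(g\,z^k)$, $0\leq k\leq2d$, can be prescribed freely. By Lemma \ref{LemLog}, none of them vanishes, almost surely. For each $j\leq d$, there is then a unique monic $P_j$ of degree $j$ that is orthogonal to $\cP_{j-1}$ for the bilinear form, and
\begin{equation*}
h_j=\Lambda(g\,P_j^2)=\frac{D_{j+1}}{D_j}.
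\end{equation*}
Differentiate in a direction $e\in\cE$. Since $\partial_eP_j\in\cP_{j-1}$, we find $\partial_eh_j=e(g\,P_j^2)$. With $Q_j=P_j/\sqrt{h_j}$ for any complex square root, this reads
\begin{equation*}
e(g\,Q_j^2)=\frac{\partial_eD_{j+1}}{D_{j+1}}-\frac{\partial_eD_j}{D_j}.
\end{equation*}
Summing the squared moduli over an orthonormal basis of $\cE$ gives
\begin{equation*}
\Vert g\,Q_j^2/\vp\Vert_2\leq\frac{|\nabla D_{j+1}|}{|D_{j+1}|}+\frac{|\nabla D_j|}{|D_j|},
\end{equation*}
and Lemma \ref{LemLog} ends the proof.
\end{proof}

\subsubsection{The polynomials that are small on the sample}
\label{SecS}

With $s$ as in Lemma \ref{LemPol}, put
\begin{equation*}
[q]=\Vert s\,q^2/\vp\Vert_2^{1/2}.
\end{equation*}
This is a weighted $L^4$ norm. The Cauchy--Schwarz inequality and \eqref{PolS} give
\begin{equation}
\label{CS}
\Vert s\,q_1q_2/\vp\Vert_2\leq[q_1]\,[q_2]\qquad\text{and}\qquad\Vert sq\Vert_2\leq\Vert s\vp\Vert_\infty^{1/2}\,[q]\leq\de^{Cx}[q].
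\end{equation}

\begin{lem}
\label{LemU}
Let $x\geq\ln n$. It is likely that, for all $q\in\cP_p$ and $|z|\leq1-\de^{-x}$,
\begin{equation}
\label{U1}
|q(z)/\vp(z)|^2\leq\de^{G(z)+Cx}\,\nm q\nm_{n-1}^2 .
\end{equation}
If $x\geq\ell$, it is likely that \eqref{U1} holds on the whole closed disc and that, for all $q\in\cP_p$,
\begin{equation}
\label{U2}
|\Lambda(q)|^2\leq\de^{\cR+Cx}\,\nm q\nm_{n-1}^2 .
\end{equation}
\end{lem}
\begin{proof}
Remove two of the factors $1-r_1\bar y_iz$ from $s$. The resulting polynomial $s_1$ has degree $N-2$, and $|s_1|=\de^{O(x)}|s|$ on the closed disc. For $v\in\cP_{n-2}$,
\begin{equation}
\label{Dual}
|\Lambda(z\,v\,q)|=\Big|\sum_{i=0}^{n-2}v_i\,q(L)X_{n-1-i}\Big|\leq\Vert v\Vert_2\,\nm q\nm_{n-1}.
\end{equation}
Apply Lemma \ref{LemH} with $g=zs_1$ and $d=p$. Then $[Q_j]\leq\de^{Cx}$ and $q=\sum_j\Lambda(zs_1Q_j\,q)\,Q_j$. By \eqref{Dual} with $v=s_1Q_j$, and by \eqref{CS},
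\begin{equation}
\label{U0}
[q]\leq\de^{Cx}\,\nm q\nm_{n-1}.
\end{equation}
The function $F=s_1q^2/\vp$ belongs to the Hardy space $H^2$, so that $|F(z)|\leq(1-|z|^2)^{-1/2}\Vert F\Vert_2$. Dividing by $|s_1\vp|$ and using \eqref{PolS} gives \eqref{U1}.

Now let $x\geq\ell$. We have $F\in\cP_{n+p-1}/\vp=H^2\ominus BH^2$, where $B(z)=z^n\prod_j\frac{z-\bar\lambda_j}{1-\lambda_jz}$. On $\dT$, the diagonal of the reproducing kernel of this space is $|B'|=n+\tau\leq2\de^x$. So $\Vert F\Vert_\infty\leq\de^{x}\Vert F\Vert_2$, and \eqref{U1} extends to the closed disc.

Finally, take $v=s_1q_0$. Then $v(0)=\de^{-\cR/2}$, and $\Vert v\Vert_2\leq\de^{Cx}$ by \eqref{PolQ} and \eqref{CS}. From \eqref{NormL}, \eqref{CS} and \eqref{U0} we get $|\Lambda(vq)|\leq\de^{Cx}\nm q\nm_{n-1}$. By \eqref{Dual}, the same bound holds for $\Lambda((v-v(0))q)$. Subtracting gives \eqref{U2}.
\end{proof}

Letting $x\to+\infty$ shows that $\nm\cdot\nm_{n-1}$ is almost surely a norm on $\cP_p$. In particular, $S$ is invertible and $\wh\sigma^2>0$. We now construct a polynomial for which \eqref{U1} is nearly an equality.

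\begin{lem}
\label{LemL}
Let $x\geq\ell$. There is a random $Q\in\cP_p$ with $\Vert Q\Vert_2\leq\de^{Cpx}$ such that the event $\nm Q\nm_n\leq\de^{Cx}$ is likely and, for each fixed $w$ with $|w|\leq1-\de^{-x}$, the event
\begin{equation*}
|Q(w)/\vp(w)|^2\geq\de^{G(w)-Cx}
\end{equation*}
is likely.
\end{lem}
\begin{proof}
By Lemma \ref{LemH} with $g=s$ and $d=p-1$, the solutions $Q\in\cP_p$ of
\begin{equation}
\label{Orth}
\Lambda(s\,Q\,q)=0\qquad\text{for all }q\in\cP_{p-1}
\end{equation}
almost surely form a line. Choose on this line the polynomial with $[Q]=1$ and a positive leading coefficient. By \eqref{PolQ}, $\Vert Q\Vert_2^2\leq\Vert\vp/s\Vert_\infty\leq\de^{Cx}\Vert q_0\Vert_\infty^2\leq\de^{Cpx}$.

Let $v\in\cP_{n-1}$ with $\Vert v\Vert_2\leq1$. Let $v_1\in\cP_{N-1}$ interpolate $v/\vp$ at the zeros $\zeta$ of $s$. Then $v=\vp v_1+sq$ for some $q\in\cP_{p-1}$, and
\begin{equation*}
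\frac{v_1(z)}{s(z)}=\sum_\zeta\frac{v(\zeta)}{\vp(\zeta)\,s'(\zeta)\,(z-\zeta)} .
\end{equation*}
Here $|v(\zeta)|\leq\sqrt n\,r_1^{-n}$, and $|z-\zeta|\geq\de^{-4x}$ for $z\in\dT$. By Lemma \ref{LemPol}, $|v_1|\leq\de^{Cx}|s|$ on $\dT$. Hence, by \eqref{Orth}, \eqref{NormL} and \eqref{CS},
\begin{equation*}
|\Lambda(vQ)|=|\Lambda(\vp v_1Q)|\leq\Vert\Lambda\Vert\,\Vert v_1Q\Vert_2\leq\de^{Cx}.
\end{equation*}
The supremum of the left-hand side over $v$ is $\nm Q\nm_n$.

Now fix $w$, and apply Lemma \ref{LemH} with $g=(z-w)s$ and $d=p-1$. Since $|z-w|\geq\de^{-x}$ on $\dT$, the basis satisfies $[Q_j]\leq\de^{Cx}$. Consider
\begin{equation*}
\widetilde Q=q_0-(z-w)\sum_{j=0}^{p-1}\Lambda(s\,q_0\,Q_j)\,Q_j .
\end{equation*}
Testing against each $Q_i$ shows that $\widetilde Q$ solves \eqref{Orth}. Moreover $\widetilde Q(w)=q_0(w)\neq0$, and $[\widetilde Q]\leq\de^{Cx}$ by \eqref{PolQ}, \eqref{NormL} and \eqref{CS}. Therefore $|Q(w)|=|q_0(w)|/[\widetilde Q]\geq\de^{-Cx}|q_0(w)|$, and \eqref{PolQ} gives the result.
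\end{proof}

\subsubsection{Proof of the upper bound in Theorem \ref{ThmL}}
\label{SecUp}

Taking $z=0$ in \eqref{U1} would only give \eqref{Up} with an error $Cnx$. To reduce it to $Cpx$, we use \eqref{U1} on a whole circle, together with the fact that a bounded filter of degree $p$ cannot predict the noise.

For a power series $a$, or for the vector of its first $n$ coefficients, let $T(a)$ be the lower triangular Toeplitz matrix of size $n$ with first column $(a_0,\hdots,a_{n-1})^T$. Let $\mathcal{A}$ be the set of the vectors formed by the first $n$ Taylor coefficients of a quotient $q/\psi$, where $q,\psi\in\cP_p$ are real and $\psi(0)\neq0$.

\begin{lem}
\label{LemN}
Let $x\geq\ln n$ and let $C_1$ be a constant. It is likely that $|\veps|^2\leq\de^{2x}$ and that, for all $a,h\in\mathcal{A}$ with coordinates bounded by $\de^{C_1x}$ in absolute value and with $a_0>0$,
\begin{equation*}
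|T(a)\veps+h|^2\leq|\veps|^2+\tfrac12\qquad\Longrightarrow\qquad n\ln a_0\leq Cpx .
\end{equation*}
\end{lem}
\begin{proof}
We first find $\beta,c>0$ such that
\begin{equation}
\label{One}
\dE\exp\big(\beta\veps_1^2-\beta t^2(\veps_1+d)^2\big)\leq t^{-c}\qquad\text{for all }t\geq1,\ d\in\dR .
\end{equation}
By \ref{H1}, there is $v>0$ such that $\dE[\de^{u\veps_1}]\leq\de^{vu^2/2}$ for all real $u$. Take $\beta=\min(\frac\alpha2,\frac1{2v})$. The measure $\mu=\exp(\beta\veps_1^2-\beta(\veps_1+d)^2)\,\dP$ has mass at most one, which settles the case $t=1$. By the Cauchy--Schwarz inequality and the boundedness of the density, $\mu(|\veps_1+d|\leq u)\leq\min(1,C\sqrt u)$. For $t>1$, the left-hand side of \eqref{One} is therefore at most
\begin{equation*}
\Xi(t)=\int_0^1\de^{-c_0(t^2-1)u^4}\dd u
\end{equation*}
for some $c_0>0$. The function $-\ln\Xi(t)/\ln t$ is positive and continuous on $(1,+\infty)$, with limits $2c_0/5$ and $1/2$ at the endpoints. This proves \eqref{One}.

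If $a$ and $h$ are deterministic and $a_0\geq1$, the $k$-th coordinate of $T(a)\veps+h$ is $a_0(\veps_k+d_k)$, where $d_k$ depends only on $\veps_1,\hdots,\veps_{k-1}$. Successive conditioning and Markov's inequality give
\begin{equation}
\label{Fixed}
\dP\big(|T(a)\veps+h|^2\leq|\veps|^2+1\big)\leq\de^\beta\,a_0^{-cn}.
\end{equation}

Now round the coordinates of $a$ and $h$ upwards to multiples of $\de^{-8x}$. On the likely event $|\veps|^2\leq\de^{2x}$, the inequality in the lemma implies the one in \eqref{Fixed} for the rounded pair. To count the rounded pairs, we use the theorem of Warren \cite{Wa}, in the form of Pollack and Roy \cite{PR}: a family of $k$ real polynomials of degree at most $n$ in $d\leq k$ variables takes at most $(Cnk/d)^d$ sign vectors in $\{-,0,+\}^k$. After normalizing $\psi(0)=1$, the coordinates of an element of $\mathcal{A}$ are polynomials of degree at most $n$ in $2p+1$ variables. The rounding is determined by the signs of the differences between these coordinates and the relevant grid points, and there are at most $\de^{Cx}$ such differences. So there are at most $\de^{Cpx}$ rounded pairs. A union bound in \eqref{Fixed} ends the proof.
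\end{proof}

Let $q=|\veps|\,\wh\vp/\nm\wh\vp\nm_n$, so that $\nm q\nm_n=|\veps|$ and $q(0)=\de^{\cL/(2n)}$. Let $r=1-\de^{-6x}$. We work on the likely event where $|\veps|^2\leq\de^{2x}$ and where \eqref{U1} holds with $6x$ in place of $x$. There is then a deterministic $K=\de^{Cx}$ such that
\begin{equation*}
|q/\vp|^2\leq K\,\de^{G}/n\qquad\text{on the circle }|z|=r.
\end{equation*}
By the Fej\'er--Riesz theorem, there is a real $\psi\in\cP_p$, without zeros in $|z|\leq r$ and with $\psi(0)>0$, such that $|\psi|^2=|\vp|^2+|q|^2/K$ on this circle. Since $G\geq0$ and $\vp(0)=1$, the mean value property gives
\begin{equation}
\label{Psi}
2\ln\psi(0)\leq\int\ln\Big(1+\frac{\de^{G(rz)}}n\Big)\dd m(z)\leq\cR+\frac1n .
\end{equation}

Let $u=(q(L)X_k)_{1\leq k\leq n}$. Since $\vp(L)q(L)X_k=q(L)\veps_k$, the vector $b=T(\vp)u-T(q)\veps$ is supported by its first $p$ coordinates. We identify it with a polynomial of $\cP_{p-1}$. Multiplying by $T(1/\psi)$,
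\begin{equation*}
T(\vp/\psi)\,u=T(a)\,\veps+h,
\end{equation*}
where $a,h\in\mathcal{A}$ correspond to $q/\psi$ and $b/\psi$. Conjugation by $\operatorname{diag}(1,r,\hdots,r^{n-1})$ shows that, for $F$ analytic near the disc $|z|\leq r$, the operator norm of $T(F)$ is at most $r^{-n}\max_{|z|=r}|F|$. As $|\vp/\psi|\leq1$ on the circle and $|u|=|\veps|$, we obtain
\begin{equation*}
|T(a)\veps+h|^2\leq r^{-2n}|\veps|^2\leq|\veps|^2+\tfrac12 .
\end{equation*}
As $|q/\psi|\leq\sqrt K$ on the circle, the coordinates of $a$, and then those of $h$, are bounded by $\de^{Cx}$. By Lemma \ref{LemN} and \eqref{Psi}, it is likely that
\begin{equation*}
\cL=2n\ln a_0+2n\ln\psi(0)\leq Cpx+n\cR+1 .
\end{equation*}
This proves \eqref{Up}. \hfill\qed

\subsubsection{Proof of the lower bound in Theorem \ref{ThmL}}
\label{SecLow}

The following deterministic lemma is a version of the classical minimum phase property of linear prediction.

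\begin{lem}
\label{LemJ}
Let $0<r\leq1$ and let $\nm\cdot\nm_*$ be a Hilbert norm on $\cP_p$ such that $\nm zq\nm_*\geq r\,\nm q\nm_*$ for all $q\in\cP_{p-1}$. Then, for every $Q\in\cP_p$,
\begin{equation*}
\min_{q(0)=1}\ln\nm q\nm_*^2\leq\ln\big(\nm\vp\nm_*^2+\nm Q\nm_*^2\big)-\int\ln\Big(1+\Big|\frac{Q(rz)}{\vp(rz)}\Big|^2\Big)\dd m(z).
\end{equation*}
\end{lem}
\begin{proof}
Let $a$ be a unit vector orthogonal to $z\cP_{p-1}$. Then $a(0)\neq0$, and the left-hand side equals $-2\ln|a(0)|$. Any $q\in\cP_p$ can be written $q=b_0a+zq_1$ with a scalar $b_0$ and $q_1\in\cP_{p-1}$, and then $\nm q\nm_*^2\geq|b_0|^2+r^2\nm q_1\nm_*^2$. By iteration, the Taylor series $q/a=\sum_jb_jz^j$ satisfies $\sum_j|b_j|^2r^{2j}\leq\nm q\nm_*^2$. Taking $q=1$ shows that $a$ has no zero in $|z|\leq r$. Taking $q=\vp$ and $q=Q$ gives
\begin{equation*}
\int\frac{|\vp(rz)|^2+|Q(rz)|^2}{|a(rz)|^2}\dd m(z)\leq\nm\vp\nm_*^2+\nm Q\nm_*^2 .
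\end{equation*}
It remains to apply Jensen's inequality, and the mean value property to $\ln|a|$ and $\ln|\vp|$.
\end{proof}

The norm $\nm\cdot\nm_n$ need not satisfy the hypothesis with a suitable $r$, because the sample stops abruptly. We therefore continue the process after time $n$ with a very small noise, and taper the added observations.

If $x>p^{1/3}$, then \eqref{Low} is trivial, since $\cL\geq0$ and $n\cR\leq p^2$. Otherwise let
\begin{equation*}
k=\lceil n\,x\,p^{-1/3}\rceil\leq n\qquad\text{and}\qquad r=\exp(-C_2\,px/k),
\end{equation*}
where the constant $C_2\geq2$ is chosen below. Note that $1-r\geq1-\de^{-2p/n}>p/n$. Let $(X_j')$ be the autoregression with polynomial $\vp$ driven by $\veps_j$ for $j\leq n$, and by $\de^{-3x}\veps_j$ for $j>n$. Define
\begin{equation*}
\nm q\nm_*^2=\sum_{j\geq1}r^{2(j-n)_+}\,|q(L)X'_j|^2 .
\end{equation*}
Almost surely, this is a finite norm which dominates $\nm\cdot\nm_n$ and satisfies the hypothesis of Lemma \ref{LemJ}. The density of the noise being bounded, it is likely that $|\veps|^2\geq\de^{-2x}$. The difference $\nm\vp\nm_*^2-|\veps|^2$ is non-negative with mean at most $\de^{-5x}$. So it is likely that
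\begin{equation}
\label{StarPhi}
\nm\vp\nm_*^2\leq\Big(1+\frac1n\Big)|\veps|^2 .
\end{equation}

Let $G'$ be the function \eqref{DefG} for the sample size $n+k$. Apply Lemma \ref{LemL} to the process $X'$, with this sample size and with $4x$ in place of $x$, and let $Q$ be the resulting polynomial. It is likely that the terms $j\leq n+k$ contribute at most $\de^{Cx}$ to $\nm Q\nm_*^2$. For the other terms we use
\begin{equation*}
|Q(L)X_j'|^2\leq\Vert Q\Vert_2^2\,\sum_{i=0}^p(X'_{j-i})^2\qquad\text{and}\qquad\dE[(X_j')^2]\leq(1-\rho)^{-2p}\leq\de^{2px}.
\end{equation*}
By Markov's inequality, it is likely that they contribute at most $\de^{Cpx}r^{2k}$, where $C$ does not depend on $C_2$. We fix $C_2$ so that this is at most one. After multiplying $Q$ by a deterministic factor $\de^{-Cx}$, it is therefore likely that
\begin{equation}
\label{StarQ}
\nm Q\nm_*^2\leq|\veps|^2/n .
\end{equation}
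By Lemma \ref{LemL}, Fubini's theorem and Markov's inequality, there is $t=Cx$ for which it is likely that $|Q(rz)/\vp(rz)|^2\geq\de^{G'(rz)-t}$ for all $z\in\dT$ outside a set of measure at most $\de^{-3x}$. As $\max G'\leq Cpx$, the integral of $G'(r\,\cdot)$ over this set is at most $C/n$. Lemma \ref{LemJ}, together with \eqref{StarPhi} and \eqref{StarQ}, now gives
\begin{equation*}
\frac\cL n\geq\int\big(G'(rz)-t\big)_+\dd m(z)-\frac Cn=\cR(N+k)-\int\min\big(G'(rz),t\big)\dd m(z)-\frac Cn .
\end{equation*}
Finally, by Lemma \ref{LemSm} and the inequality $1-r\leq C_2\,px/k$,
\begin{equation*}
\cL\geq n\cR-\frac{8kp^2}n-C\,(px)^{3/2}\sqrt{\frac nk}-C\geq n\cR-C\,p^{5/3}x .
\end{equation*}
This proves \eqref{Low}. \hfill\qed

\subsubsection{Proof of Theorem \ref{ThmF}}
\label{SecF}

Let $A=\wh\vp/\nm\wh\vp\nm_n$, so that $f/\wh f=n\,|A/\vp|^2$. The upper bound in (a) follows from Lemma \ref{LemU}. Since $A(0)$ is the supremum of $|q(0)|/\nm q\nm_n$, Lemmas \ref{LemU} and \ref{LemL} show that it is likely that
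\begin{equation}
\label{A0}
A(0)^2=\de^{\cR+O(x)} .
\end{equation}
The main step is to prove that, for each fixed $w$ with $|w|\leq1-\de^{-x}$, it is likely that
\begin{equation}
\label{Aw}
|A(w)/\vp(w)|^2\geq\de^{G(w)-Cx}.
\end{equation}
To this end, we isolate the effect of the last innovation. The algebra is that of recursive least squares, see \cite{MDKV}.

Put $\cZ=z\cP_{p-1}$. For the scalar product of $\nm\cdot\nm_{n-1}$, let $a\in\cP_p$ be the unit vector orthogonal to $\cZ$ with $a(0)>0$, and let $g\in\cZ$ represent the restriction of $\Lambda$ to $\cZ$. Set
\begin{equation*}
\eta=\nm g\nm_{n-1}^2,\qquad b=\frac g{\sqrt{1+\eta}},\qquad Y=\frac{\Lambda(a)}{\sqrt{1+\eta}} .
\end{equation*}
The polynomials $a$ and $b$ are real. Like $\eta$, they depend only on the past up to time $n-1$. Since $\nm q\nm_n^2=\nm q\nm_{n-1}^2+|\Lambda(q)|^2$, the polynomial $a-Yb$ is orthogonal to $\cZ$ for $\nm\cdot\nm_n$, and its squared norm is $1+Y^2$. Hence
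\begin{equation}
\label{Rot}
A=\frac{a-Yb}{\sqrt{1+Y^2}} .
\end{equation}
Let $K(w)$ be the supremum of $|q(w)|^2/\nm q\nm_{n-1}^2$ over $\cP_p$. The orthogonal decomposition along $a$ and $\cZ$, followed by the Sherman--Morrison formula on $\cZ$, gives
\begin{equation*}
K(w)=|a(w)|^2+|b(w)|^2+\sup_{q\in\cZ}\frac{|q(w)|^2}{\nm q\nm_n^2}.
\end{equation*}
As $\nm zq\nm_n\geq\nm q\nm_{n-1}$, the last term is at most $|w|^2K(w)$. By Lemma \ref{LemL}, it is thus likely that
\begin{equation}
\label{CD}
|a(w)|^2+|b(w)|^2\geq(1-|w|^2)\,K(w)\geq\de^{G(w)-Cx}\,|\vp(w)|^2 .
\end{equation}

We must exclude a cancellation in \eqref{Rot}. By \eqref{U1} and \eqref{A0}, it is likely that $\sqrt{1+Y^2}=a(0)/A(0)\leq\de^{Cx}$. Given the past, $Y$ is an affine function of $\veps_n$ with slope $\beta=a(0)/\sqrt{1+\eta}$. Now $a(0)\geq A(0)$, and $1+\eta\leq\de^{\cR+Cx}$ by \eqref{U2}, so it is likely that $\beta\geq\de^{-Cx}$. Since $\veps_n$ has a bounded density, it is also likely that
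\begin{equation*}
|a(w)-Yb(w)|\geq\de^{-x}\,\beta\,|b(w)| .
\end{equation*}
On these events $|b(w)|$, and then $|a(w)|$, are at most $\de^{Cx}|A(w)|$. Together with \eqref{CD}, this proves \eqref{Aw}.

Apply \eqref{Aw} with $4x$ in place of $x$, on the circle of radius $r=1-\de^{-4x}$. By Fubini's theorem and Markov's inequality, it is likely that it holds at $w=rz$ for all $z\in\dT$ outside a set of measure at most $\de^{-3x}$. If $z$ is at distance at least $p(1-r)$ from every zero of $A$, then $|A(rz)|\leq\de\,|A(z)|$. This excludes a further set of measure at most $p^2(1-r)\leq\de^{-2x}$. By \eqref{Rad}, the functions $G$ and $\ln|\vp|$ vary by $O(1)$ between $rz$ and $z$. The lower bound in (a) follows.

For (b), formula \eqref{LD} gives $\cD=\Vert A/\vp\Vert_2^2/A(0)^2$. The upper bound follows from (a) and \eqref{A0}. For the lower bound, let $z_0\in\dT$ maximize $G$ and take $w=rz_0$. Then $\Vert A/\vp\Vert_2^2\geq(1-r^2)\,|A(w)/\vp(w)|^2$, and we conclude by \eqref{Aw} and \eqref{A0}. \hfill\qed

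\subsubsection{Proof of Corollaries \ref{CorT} and \ref{CorU}}
\label{SecCor}

The integral in \eqref{Rstar} gives
\begin{equation}
\label{Sand}
\frac{(p-n\delta)_+^2}2\leq n\cR^*\leq\frac{(p-n\delta)_+^2}{2\,(1-\kappa^2)} .
\end{equation}
In Corollary \ref{CorT} we have $\kappa\to0$ and $\delta/\kappa\to\gamma$, so that $n\cR^*/p^2\to\frac12(1-\gamma)_+^2$. The statements on $\cL$ follow from Theorem \ref{ThmL} with $x=\ell=o(p^{1/3})$ and from Proposition \ref{PropR}. The statement on $\wh\sigma^2$ follows from $\wh\sigma^2=\de^{-\cL/n}|\veps|^2/n$ and the law of large numbers. The maximum of $G$ is reached at $\omega=0$, where $y^2=(\kappa^2-\delta^2)_+/(1-\delta^2)$. There $y/\kappa\to\sqrt{(1-\gamma^2)_+}$, while $\cR/p\leq\kappa\to0$. Theorem \ref{ThmF} gives the limit of $p^{-1}\ln\cD$.

For Corollary \ref{CorU}, take $x=\ln n$ in \eqref{Up}. With probability at least $1-1/n$, we have $0\leq\cL\leq p^2+Cp\ln n$ in any stable model, and $0\leq\cL\leq Cp\ln n$ if $\max\tau\leq n$. The last condition holds when $\kappa\leq\delta$, that is, when $\rho\leq(n-p)/(n+p)$. This proves both sufficient conditions. If $p\geq c\sqrt n$ along a subsequence, take $\vp(z)=(1-\rho z)^p$ with $\rho=1-1/n$. Then $\ell=2\ln n$ and $n\delta\leq1$. By \eqref{Low} and \eqref{Sand}, $\cL\geq p^2/4\geq c^2n/4$ with probability tending to one along the subsequence, so that $\wh\sigma^2$ is not consistent. \hfill\qed

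\subsubsection{Proof of Proposition \ref{PropML}}
\label{SecML}

This is a bracketing argument in the manner of Wong and Shen \cite{WS}. Consider a model with innovation variance $v$ and spectral radius at most $1-\de^{-x}$. Round the real and imaginary parts of its eigenvalues towards zero to multiples of $\de^{-4x}$. The polynomial remains real, it takes at most $\de^{Cpx}$ values, and the logarithm of the spectral density changes by at most $1/n$. Replace also $v$ by $\de^{j/n}$, where the integer $j$ satisfies $1\leq j-n\ln v<2$. The ratio of the new spectral density to the old one lies in $[1,\de^{3/n}]$, and the covariance matrices of the $n+p$ observations are ordered accordingly. So the rounding reduces the likelihood by a factor at most $\de^3$.

The Hellinger affinity between two normal laws with variances $1$ and $\de^{j/n}$ is at most $\cosh(j/2n)^{-1/2}$, whatever their means. Integrating successively over $X_n,\hdots,X_1$, the affinity between the true model and a rounded one is at most $\cosh(j/2n)^{-n/2}$. By Markov's inequality, the probability that some rounded model with $|j|\geq nt$ has at least $\de^{-3}$ times the true likelihood is at most
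\begin{equation*}
\de^{Cpx}\sum_{|j|\geq nt}\cosh(j/2n)^{-n/2}\leq\de^{Cpx}\exp\big(-c\,n\min(t,t^2)\big).
\end{equation*}
This is at most $\de^{-x}$ when $t$ is a large multiple of $\sqrt{px/n}+px/n$. Outside this event, $|\ln\widetilde\sigma^2|\leq t+2/n$. \hfill\qed

\end{document}
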